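\documentclass[a4paper,11pt]{scrartcl}

\usepackage{amsmath,amssymb,amsthm,bm,dsfont}
\usepackage{url}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newcommand{\N}{\mathbb{N}}
\newcommand{\ind}{\mathds{1}}

\begin{document}

\begin{center}
\begin{minipage}{.85\textwidth}
\centering
\LARGE On a Short Proof of the Convergence of Moments for Approximating Processes
\end{minipage}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
A theorem of Steland states that two marginally stationary random fields of
processes have uniformly close moments if they are uniformly close in
probability and their $r$th absolute powers are uniformly integrable. We derive
it from a single pointwise inequality, valid for all $0<r<\infty$. Uniform
integrability enters only through its definition. No convergence theorem for
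integrals, no Minkowski inequality and no distinction between $r\le1$ and $r>1$
is needed. The same lines remove the restriction $r\le 1$ from two of the
assertions and extend the theorem to non-stationary fields.
\end{abstract}

\section{Introduction}

Consider an experiment with outcome $X_n$ which is expensive to run, and let
$Y_n$ be the output of a surrogate model used in its place. Often one knows only
that $X_n-Y_n$ is small with high probability, while neither sequence has a
limit. Steland \cite{St} showed that uniform integrability then makes the
moments of $Y_n$ close to those of $X_n$. His main result,
\cite[Theorem~3.1]{St}, gives this for random fields of stochastic processes,
uniformly in the parameter of the process.

How little is needed to prove it? The usual route first shows that
$E|X_n-Y_n|^r\to0$ and then transfers this to the moments, by inequalities which
depend on the range of $r$. We observe that the transfer can be omitted. The
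error $|X_n-Y_n|^r$ and the difference $|X_n|^r-|Y_n|^r$ are both increments of
the function $u\mapsto u^r$ over a distance of at most $|X_n-Y_n|$, so one
truncation controls both. The resulting bound has constants which do not depend
on the distributions, and it therefore applies to random fields without change.
The whole proof consists of Sections~\ref{ProofA} and~\ref{ProofB}.

\section{Criteria for random variables}

We begin with a single pair of random variables. Throughout, $0<r<\infty$ is
fixed, $\|X\|_r=(E|X|^r)^{1/r}$, and $\ind(\cdot)$ is the indicator function. The
variables may take values in any normed space with norm $|\cdot|$. In that case
it is understood that the norms of the variables and of their differences are
measurable, and that $E(X)$, where it occurs, exists as a Bochner integral.

\subsection{Uniform integrability}

For $A>0$ put
\[
  T_A(X)=E\bigl[\,|2X|^r\,\ind(|X|>A)\,\bigr].
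\]
By definition, a family $\{|X_i|^r : i\in I\}$ is \emph{uniformly integrable} if
$\sup_{i\in I}T_A(X_i)\to0$ as $A\to\infty$. The factor $2$ is included only for
convenience.

The classical result in this area is Vitali's theorem: a uniformly integrable
sequence which converges in probability converges in mean. The established route
from there to the closeness of moments has five steps.
\begin{itemize}
\item[(a)] Show that $\{|X_n-Y_n|^r\}$ is uniformly integrable.
\item[(b)] Deduce $E|X_n-Y_n|^r\to0$, from the $\varepsilon$--$\delta$
  characterization of uniform integrability as in \cite{St}, or by truncation
  and dominated convergence as in \cite{Gr}.
\item[(c)] For $r\le1$, compare the moments by the subadditivity of $u^r$.
\item[(d)] For $r\ge1$, compare $\|X_n\|_r$ and $\|Y_n\|_r$ by Minkowski's
  inequality.
\item[(e)] For $r<1$, use the boundedness of the moments to take $r$th roots.
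\end{itemize}
For $r=1$, steps (a) and (b) can be merged by truncating the two variables
separately. This is done by Williams \cite[Sections~13.6--13.7]{Wi} and, for
sublinear expectations, by Cohen, Ji and Peng \cite[Theorem~3.2]{CJP}. Moments of
two sequences which are close in distribution are treated by Janson
\cite[Appendix~B]{Ja}, using tightness and subsequences.

Our argument is closest to \cite{Wi} and \cite{CJP}, and for $E|X-Y|$ alone it is
essentially their estimate. Its devices are all classical. Truncating according
to the larger of $|X|$ and $|Y|$ is the usual way to prove (a), see \cite{Gr}, and
uniform continuity on a bounded set is used as in the standard proof of the
continuous mapping theorem. The simplification consists in applying them once,
to a general increment of $u^r$. This replaces (a)--(d) by one inequality and
leaves only (e). None of the results just cited is used below.

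\subsection{A bound for the moments of approximations}

The next result bounds the approximation error and the difference of the moments
at the same time.

\begin{theorem}\label{ThPair}
Let $A,\varepsilon>0$. There is $\delta>0$, depending only on $A$, $\varepsilon$
and $r$, such that all $X,Y$ with finite $r$th absolute moments satisfy
\begin{equation}\label{Bound}
\begin{split}
  &\max\Bigl\{E|X-Y|^r,\ \bigl|E|X|^r-E|Y|^r\bigr|\Bigr\}\\
  &\qquad\le\varepsilon+(2A)^rP(|X-Y|>\delta)+T_A(X)+T_A(Y).
\end{split}
\end{equation}
\end{theorem}

An example shows why step (e) has to be kept. Let $r=1/2$, let $B$ be an event of
probability $1/2$, and put $X_n=n^2\ind(B)$ and $Y_n=X_n+n^{-2}\ind(B^c)$. Then
\[
  \|X_n-Y_n\|_r=\frac1{4n^2},\qquad
  \|Y_n\|_r-\|X_n\|_r=\frac{(n+1/n)^2-n^2}{4}>\frac12 .
\]
So for $r<1$ the convergence $\|X_n-Y_n\|_r\to0$ does not by itself make
$\|X_n\|_r$ and $\|Y_n\|_r$ close. In \cite{St} this comparison is made by
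Minkowski's inequality, which covers only $r\ge1$. The proof below includes the
remaining range.

\subsection{Proof}\label{ProofA}

\begin{proof}[Proof of Theorem~\ref{ThPair}]
By uniform continuity, choose $\delta>0$ such that $|u^r-v^r|\le\varepsilon$ for
all $u,v\in[0,2A]$ with $|u-v|\le\delta$. Put $M=\max(|X|,|Y|)$, and let $(U,V)$
be either of the pairs
\[
  (|X-Y|,\,0),\qquad (|X|,\,|Y|).
\]
For both pairs, $U,V\in[0,2M]$ and $|U-V|\le|X-Y|$. Hence
\begin{equation}\label{Pointwise}
  |U^r-V^r|\le\varepsilon+(2A)^r\,\ind(|X-Y|>\delta)+(2M)^r\,\ind(M>A).
\end{equation}
Indeed, the left side never exceeds $(2M)^r$, which settles the case $M>A$. If
$M\le A$, it is at most $(2A)^r$, and it is at most $\varepsilon$ when also
$|X-Y|\le\delta$. The last term of \eqref{Pointwise} is the larger of
$|2X|^r\ind(|X|>A)$ and $|2Y|^r\ind(|Y|>A)$, so it is at most their sum. Taking
expectations gives \eqref{Bound}.
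\end{proof}

\section{Criteria for random fields of stochastic processes}

Since $\delta$ does not depend on $X$ and $Y$, we may take suprema in
\eqref{Bound} over any family of pairs. This is all that random fields require.

\subsection{Preliminaries}

Let $\Lambda$ be a nonempty set and $q\in\N$. We consider random variables
$X_{\bm n}(\lambda)$ and $Y_{\bm n}(\lambda)$, $\bm n\in\N^q$,
$\lambda\in\Lambda$, on one probability space. The notation $\bm n\to\infty$ means
$\min_j n_j\to\infty$, and ``for large $\bm n$'' is read accordingly. If a
supremum over $\Lambda$ is not measurable, its convergence in probability may be
understood in terms of outer probability.

\subsection{Convergence of moments}

The following is \cite[Theorem~3.1]{St}, where (i) and (ii) are stated for
$r\le1$. The result for sequences, \cite[Theorem~2.1]{St}, is the case in which
$q=1$ and $\Lambda$ has one element.

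\begin{theorem}\label{ThMain}
Let $0<r<\infty$. Assume that
\begin{equation}\label{Stat}
  (X_{\bm n}(\lambda),Y_{\bm n}(\lambda))\stackrel{d}{=}
  (X_{\bm n}(\lambda'),Y_{\bm n}(\lambda')),
  \qquad \lambda,\lambda'\in\Lambda,\ \bm n\in\N^q,
\end{equation}
that for each $\lambda$ the families $\{|X_{\bm n}(\lambda)|^r:\bm n\in\N^q\}$ and
$\{|Y_{\bm n}(\lambda)|^r:\bm n\in\N^q\}$ are uniformly integrable, and that
$\sup_\lambda|X_{\bm n}(\lambda)-Y_{\bm n}(\lambda)|\to0$ in probability as
$\bm n\to\infty$. Then, as $\bm n\to\infty$,
\begin{itemize}
\item[(i)] $\sup_\lambda E|X_{\bm n}(\lambda)-Y_{\bm n}(\lambda)|^r\to0$;
\item[(ii)] $\sup_\lambda\bigl|E|X_{\bm n}(\lambda)|^r
   -E|Y_{\bm n}(\lambda)|^r\bigr|\to0$;
\item[(iii)] $\sup_\lambda\bigl|E(X_{\bm n}(\lambda))
   -E(Y_{\bm n}(\lambda))\bigr|\to0$, if $r=1$;
\item[(iv)] $\sup_\lambda\bigl|\,\|X_{\bm n}(\lambda)\|_r
   -\|Y_{\bm n}(\lambda)\|_r\bigr|\to0$.
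\end{itemize}
\end{theorem}

Stationarity serves only to make the tails small uniformly in $\lambda$. The
proof therefore gives a little more.

\begin{theorem}\label{ThGen}
Assertions (i)--(iv) hold whenever
\begin{equation}\label{Tail}
  \tau(A):=\sup_{\bm n,\lambda}
  \bigl[T_A(X_{\bm n}(\lambda))+T_A(Y_{\bm n}(\lambda))\bigr]\to0,
  \qquad A\to\infty,
\end{equation}
and, for every $\delta>0$,
\begin{equation}\label{Prob}
  p_{\bm n}(\delta):=\sup_\lambda
  P\bigl(|X_{\bm n}(\lambda)-Y_{\bm n}(\lambda)|>\delta\bigr)\to0,
  \qquad \bm n\to\infty .
\end{equation}
\end{theorem}

\subsection{Proof}\label{ProofB}

\begin{proof}[Proof of Theorems~\ref{ThMain} and~\ref{ThGen}]
Under \eqref{Stat} the bracket in \eqref{Tail} does not depend on $\lambda$, so
\eqref{Tail} is the assumed uniform integrability. Also
$p_{\bm n}(\delta)\le
P(\sup_\lambda|X_{\bm n}(\lambda)-Y_{\bm n}(\lambda)|>\delta)$.
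Thus it suffices to prove Theorem~\ref{ThGen}.

Pick $A_0$ with $\tau(A_0)\le1$. Then all the moments $E|X_{\bm n}(\lambda)|^r$ and
$E|Y_{\bm n}(\lambda)|^r$ lie in $J=[0,A_0^r+1]$. Given $\varepsilon>0$, choose $A$
with $\tau(A)\le\varepsilon$, and take $\delta$ from Theorem~\ref{ThPair}. By
\eqref{Bound}, the suprema in (i) and (ii) are both at most
\[
  2\varepsilon+(2A)^r\,p_{\bm n}(\delta),
\]
which is below $3\varepsilon$ for large $\bm n$. This proves (i) and (ii). Now
(iii) follows from (i) because $|E(Z)|\le E|Z|$, and (iv) follows from (ii)
because $t\mapsto t^{1/r}$ is uniformly continuous on $J$.
\end{proof}

\section{Application to surrogate models}

Theorem~\ref{ThGen} allows a fitted model to be run on inputs $\xi_\lambda$ whose
distribution changes with $\lambda$. Let the model $f(x;\theta)$ be measurable
and satisfy, for a constant $L>0$ and all $x$ and $\theta,\theta'\in\Theta$,
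\[
  |f(x;\theta)|\le L(1+|x|),\qquad
  |f(x;\theta)-f(x;\theta')|\le L(1+|x|)\,|\theta-\theta'| .
\]
Let $\widehat\vartheta_n\in\Theta$ be a consistent estimator of
$\vartheta\in\Theta$, and put
\[
  X_n(\lambda)=f(\xi_\lambda;\vartheta),\qquad
  Y_n(\lambda)=f(\xi_\lambda;\widehat\vartheta_n).
\]
Assume that $K=\sup_\lambda E(1+|\xi_\lambda|)^s<\infty$ for some $s>r$. From
$u^r\ind(u>A)\le A^{r-s}u^s$ we get $\tau(A)\le2^{r+1}L^sKA^{r-s}$, so
\eqref{Tail} holds. For any $c>0$, splitting according to whether
$1+|\xi_\lambda|>c$ and applying Markov's inequality gives
\[
  p_n(\delta)\le Kc^{-s}
  +P\bigl(|\widehat\vartheta_n-\vartheta|>\delta/(Lc)\bigr).
\]
Letting $n\to\infty$ and then $c\to\infty$ yields \eqref{Prob}. Hence (i)--(iv)
hold, although the inputs need not be stationary and
$\sup_\lambda|X_n(\lambda)-Y_n(\lambda)|$ may be infinite.

\end{document}
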